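# A RADÓ-TYPE THEOREM FOR METRIC REGULARITY OF GENERALIZED EQUATIONS IN FINITELY MANY UNKNOWNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coderivative bounds imposed only outside the solution set are standard sufficient conditions for metric subregularity. We ask when such a bound forces metric regularity. Let $F:\mathbb R^n\to\mathbb R^m$, $m\ge2$, be continuous, and locally Lipschitz outside the solution set. We prove that a uniform bound on the inverse Clarke coderivative outside that set implies metric regularity at its boundary points, with modulus equal to the outer Fréchet constant of Zheng and Ng. The result extends to closed lower semicontinuous multifunctions from $\mathbb R^n$ into an Asplund space that contain two such scalar equations. The main step is a unique continuation theorem, proved under a sharp integral condition by means of signatures of cyclic coverings. The conclusion fails for one equation, for the Fréchet coderivative in place of the Clarke coderivative, and for a Hilbert space of unknowns.

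**Key words.** metric regularity, metric subregularity, coderivative, unique continuation, signature

**AMS subject classifications.** 49J53, 49J52, 90C31, 57R20

## 1. Introduction

Let $F:X\rightrightarrows Y$ be a closed multifunction between Banach spaces, let $b\in Y$, and let $a$ belong to the solution set $S:=F^{-1}(b)$ of the generalized equation

$$\text{(GE)}\qquad b\in F(x).$$

Recall that $F$ is metrically regular at $a$ for $b$ if, for some $\tau>0$,

$$d(x,F^{-1}(y))\le\tau\, d(y,F(x))\quad\forall (x,y)\text{ close to }(a,b).\tag{1.1}$$

Metric subregularity is the weaker property in which $y$ is held equal to $b$. The infima of the admissible constants are denoted by $\operatorname{reg}F(a,b)$ and $\operatorname{subreg}F(a,b)$. In Asplund spaces one has (cf. [18, Theorem 4.5])

$$\operatorname{reg}F(a,b)=\inf_{\varepsilon>0}\sup\left\{\|\hat D^*F(x,y)^{-1}\|\ \middle|\ x\in B(a,\varepsilon),\ y\in F(x)\cap B(b,\varepsilon)\right\}.\tag{1.2}$$

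Zheng and Ng [23] deleted the solution set from this formula. We write their constant as

$$\operatorname{out}F(a,b):=\inf_{\varepsilon>0}\sup\left\{\|\hat D^*F(x,y)^{-1}\|\ \middle|\ x\in B(a,\varepsilon)\setminus S,\ y\in F(x)\cap B(b,\varepsilon)\right\},\tag{1.3}$$

and we write $\operatorname{out}_cF(a,b)$ for the possibly larger constant obtained from the Clarke coderivative $D_c^*F$. By [23, Theorem 3.1] and (1.2), in Asplund spaces,

$$\operatorname{subreg}F(a,b)\le\operatorname{out}F(a,b)\le\operatorname{reg}F(a,b).\tag{1.4}$$

Conditions imposed outside the solution set go back to Ioffe [10], and the first inequality in (1.4) has many relatives and refinements (see [6, 8, 11, 13, 14]). The second inequality seems not to have been examined. Our question is the following.

*At a boundary point of $S$, does deleting $S$ from (1.2) make any difference?*

For one scalar equation it does: the functions $|x|$ and $\max\{x,0\}$ have outer constant $1$ at the origin and are not metrically regular there. For a mapping of class $C^1$ near $a$ it does not, by continuity of the derivative. The question is of interest for systems of equations that are merely continuous at the points of $S$. It then resembles Radó's theorem [21], by which a continuous function that is holomorphic outside its zero set is holomorphic.

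Suppose that $F$ is lower semicontinuous and that (GE) contains two scalar equations, in the sense of condition (H) of section 3. We show that, in Asplund spaces, the second inequality in (1.4) can be strict only if interior points of $S$ accumulate at $a$ (Theorem 3.2). The question thus becomes one of unique continuation. Theorem 3.1 supplies the required principle: a continuous mapping from a domain of $\mathbb R^n$ to $\mathbb R^m$, $m\ge2$, that is locally Lipschitz with uniformly surjective generalized Jacobians outside its zero set cannot vanish on a nonempty open set unless it vanishes identically. That theorem also determines exactly how fast the surjectivity may deteriorate as the residual tends to zero. Consequently, if $X=\mathbb R^n$, $a\in\operatorname{bd}S$, and the two equations are locally Lipschitz outside $S$, then

$$\operatorname{out}_cF(a,b)<\infty\quad\Longrightarrow\quad\operatorname{reg}F(a,b)=\operatorname{out}F(a,b)<\infty\tag{1.5}$$

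(Theorem 3.3). Example 3.2 shows that (1.5) fails when $X$ is an infinite dimensional Hilbert space.

The closest earlier results are as follows. The inverse and open mapping theorems of Clarke [4] and Pourciau [20] require Lipschitz continuity and surjective generalized Jacobians at the solution itself. When $n=m$ and the mapping is also Lipschitz across its zero set, unique continuation under a uniform bound can be deduced from Reshetnyak's theorem [22] on mappings of bounded distortion. For the structure of planar quotient mappings see [2, 12]. For $n>m$, Csörnyei [5] constructed a Lipschitz, metrically regular mapping from $\mathbb R^3$ to $\mathbb R^2$ that vanishes on a plane, and it follows that $\operatorname{out}_c$ cannot be replaced by $\operatorname{out}$ in (1.5). The power case of our hypothesis is the strong Łojasiewicz inequality, which Massey [16] used to construct Milnor fibrations of real analytic mappings.

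Our proof borrows two tools from the work of Novikov [19] and Gromov [9] on the topological invariance of rational Pontryagin classes. They are recalled in Lemmas 2.2 and 2.3.

## 2. Preliminaries

Throughout, $B(x,r)$ is an open ball, $\mathbb R^n$ has the Euclidean norm, and $\mathbb R^2$ is identified with $\mathbb C$. The Fréchet and Clarke normal cones are denoted by $\hat N$ and $N_c$ (cf. [4, 18]). For $(x,y)\in\operatorname{Gr}(F)$,

$$\hat D^*F(x,y)(y^*):=\{x^*\mid (x^*,-y^*)\in\hat N(\operatorname{Gr}(F),(x,y))\},$$

and $D_c^*F$ is defined in the same way from $N_c$. The number $\|\hat D^*F(x,y)^{-1}\|$ is the infimum of all $\tau>0$ such that $\|y^*\|\le\tau\|x^*\|$ whenever $x^*\in\hat D^*F(x,y)(y^*)$, and similarly for $D_c^*F$. The supremum of the empty set in (1.3) is $0$. We call $F$ lower semicontinuous at $x$ if $d(y,F(u))\to0$ as $u\to x$ for each $y\in F(x)$.

For an $m\times n$ matrix $A$, let

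$$\sigma(A):=\min\{\|A^T\lambda\|\mid\|\lambda\|=1\}.$$

This function is $1$-Lipschitz for the operator norm. If $\sigma(A)>0$, then $A^\dagger:=A^T(AA^T)^{-1}$ is a right inverse of $A$ of norm $1/\sigma(A)$.

If $f:\mathbb R^n\to\mathbb R^m$ is Lipschitz near $x$, its generalized Jacobian $\partial f(x)$ is the convex hull of all limits of derivatives $f'(x_k)$ with $x_k\to x$. The multifunction $\partial f$ is upper semicontinuous with compact convex values, and (cf. [4, section 2.6])

$$\hat D^*f(x,f(x))(\lambda)\subset\partial f(x)^T\lambda.\tag{2.1}$$

**Lemma 2.1.** *Let $F:\mathbb R^n\rightrightarrows Y$ be closed and lower semicontinuous at $x$, and let $P:Y\to\mathbb R^m$ be bounded and linear. Suppose that $P(v-b)=f(u)$ for all $u$ near $x$ and $v\in F(u)$, where $f$ is Lipschitz near $x$. Then*

$$\partial f(x)^T\lambda\subset D_c^*F(x,y)(P^*\lambda)\quad\forall y\in F(x),\ \lambda\in\mathbb R^m.$$

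*Proof.* Let $x_k\to x$ with $f'(x_k)\to A$, and take $y_k\in F(x_k)$ with $y_k\to y$. Directly from the definitions, $(f'(x_k)^T\lambda,-P^*\lambda)$ is a Fréchet normal to $\operatorname{Gr}(F)$ at $(x_k,y_k)$. The Clarke normal cone is convex and contains all limits of Fréchet normals. □

We now recall the topological facts that will be needed. Manifolds are smooth and need not be connected. A *flat Hermitian bundle* $E$ is a flat complex vector bundle of finite rank with a parallel nondegenerate Hermitian form, which may be indefinite. As an ordinary vector bundle it splits into a positive part $E^+$ and a negative part $E^-$.

If $N$ is a closed oriented manifold of dimension $4l$, the cup product defines a nondegenerate Hermitian form on the cohomology $H^{2l}(N;E)$ with local coefficients. Its signature is given by the twisted signature theorem [1, 15, 17]:

$$\operatorname{sign}(N,E)=2^{2l}\big\langle(\operatorname{ch}E^+-\operatorname{ch}E^-)\,\hat L(N),[N]\big\rangle.\tag{2.2}$$

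Here $\hat L(N)$ is the characteristic class associated with the series $(x/2)/\tanh(x/2)$. We use only that its component of degree zero is $1$.

The next construction is the one used by Gromov [9].

**Lemma 2.2.** *For each $l\ge1$ there exist a closed connected oriented $4l$-manifold $Z$, a flat Hermitian bundle $E$ on $Z$, and an integer $\nu>0$ with the following properties.*

(i) *$Z\times\mathbb R$ is diffeomorphic to an open subset of $\mathbb R^{4l+1}$.*

(ii) *$\operatorname{sign}(N,\beta^*E)=\nu\deg\beta$ for every closed oriented $4l$-manifold $N$ and every smooth $\beta:N\to Z$.*

*Proof.* Let $C$ be a closed hyperbolic surface of genus $2$, and let $Z:=C^{2l}$. Since $C\times\mathbb R$ embeds openly in $\mathbb R^3$, the manifold $C^j\times\mathbb R$ embeds openly in $(C^{j-1}\times\mathbb R)\times\mathbb R^2$. Thus (i) follows by induction.

The Fuchsian group of $C$ lifts to $SU(1,1)$ and so defines a flat Hermitian bundle $\xi$ of type $(1,1)$. Regard the hyperbolic plane as the set of negative lines in $\mathbb C^{1,1}$. The tautological line and its orthogonal complement give a splitting $\xi=\xi^-\oplus\xi^+$ with $TC\cong\operatorname{Hom}(\xi^-,\xi^+)$. Hence $\operatorname{ch}\xi^+-\operatorname{ch}\xi^-=c_1(TC)$, which takes the value $-2$ on $[C]$.

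Let $E$ be the exterior tensor product of $2l$ copies of $\xi$. By multiplicativity, $\operatorname{ch}E^+-\operatorname{ch}E^-$ is a class of top degree with value $2^{2l}$ on $[Z]$. Now (2.2) gives (ii) with $\nu=2^{4l}$. □

The following estimate is a form of an observation of Novikov [19].

**Lemma 2.3.** *Let a compact oriented $(4l+1)$-manifold $W$ be cut by a closed interior hypersurface $N$ into compact manifolds $W_-$ and $W_+$ with $W_-\cap W_+=N$. Orient $N$ as part of $\partial W_-$. For every flat Hermitian bundle $E$ on $W$,*

$$\operatorname{rank}\big(H^{2l}(W;E)\to H^{2l}(N;E)\big)\ge|\operatorname{sign}(N,E)|.$$

*Proof.* We omit the coefficients. Put $H:=H^{2l}(N)$ and $s:=|\operatorname{sign}(N,E)|$, and write $\partial W_\pm=N\sqcup N_\pm$. Let $I_\pm\subset A_\pm\subset H$ be the images of $H^{2l}(W_\pm,N_\pm)$ and $H^{2l}(W_\pm)$, respectively.

The space $A_\pm$ is the kernel of the coboundary $H\to H^{2l+1}(W_\pm,N)$. Under Poincaré–Lefschetz duality this map is, up to sign, the adjoint of the restriction $H^{2l}(W_\pm,N_\pm)\to H$. Hence $A_\pm=I_\pm^\perp$. In particular $I_\pm$ is totally isotropic, and so

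$$\operatorname{codim}A_\pm=\dim I_\pm\le(\dim H-s)/2.$$

Therefore $\dim(A_-\cap A_+)\ge s$. By the Mayer–Vietoris sequence, $A_-\cap A_+$ is the image of $H^{2l}(W)$. □

## 3. Metric regularity for generalized equations

We begin with unique continuation. Let $\kappa:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing, and let $U\subset\mathbb R^n$ be open. A continuous mapping $f:U\to\mathbb R^m$ will be called *$\kappa$-submersive off its zeros* if it is locally Lipschitz on $\Omega:=\{x\in U\mid f(x)\ne0\}$ and

$$\sigma(A)\ge\kappa(\|f(x)\|)\quad\forall x\in\Omega,\ A\in\partial f(x).\tag{3.1}$$

The first lemma reduces our analysis to smooth mappings by a standard regularization (cf. [7]).

**Lemma 3.1.** *Let $f$ be $\kappa$-submersive off its zeros. Then there is a continuous $g:U\to\mathbb R^m$, with the same zeros as $f$ and of class $C^\infty$ on $\Omega$, such that $\sigma(g'(x))\ge\frac12\kappa(\|g(x)\|/2)$ for all $x\in\Omega$.*

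*Proof.* For $z\in\Omega$ put $\kappa_z:=\kappa(\|f(z)\|)$, and let $\mathcal A_z$ be the closed $\kappa_z/4$-neighborhood of $\partial f(z)$. This set is compact and convex, and $\sigma\ge3\kappa_z/4$ on it. Choose $r_z>0$ such that $B(z,2r_z)\subset\Omega$ and

$$\partial f(x)\subset\mathcal A_z,\qquad\|f(x)\|\le\tfrac43\|f(z)\|\qquad\forall x\in B(z,2r_z).$$

Take a locally finite smooth partition of unity $\{\chi_i\}_{i\ge1}$ on $\Omega$ with compact supports $K_i\subset B(z_i,r_{z_i})$. Each $K_i$ meets only finitely many $K_j$. Let $f_i$ be a mollification of $f$ near $K_i$. We take its radius so small that, for each such $j$, the radius is less than $r_{z_j}$ and

$$\|f_i-f\|\le\tfrac12\|f\|,\qquad\|f_i-f\|\,\|\nabla\chi_i\|\le2^{-i}\kappa_{z_j}/4\qquad\text{on }K_i.$$

Let $g:=\sum\chi_if_i$ on $\Omega$ and $g:=0$ elsewhere. Since $\|g-f\|\le\|f\|/2$, the mapping $g$ is continuous and has the same zeros as $f$.

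Let $x\in K_j$. Whenever $x\in K_i$, the matrix $f_i'(x)$ is an average of elements of $\mathcal A_{z_j}$. Thus, in

$$g'(x)=\sum_i\chi_i(x)f_i'(x)+\sum_i(f_i(x)-f(x))\nabla\chi_i(x)^T,$$

the first sum lies in $\mathcal A_{z_j}$ and the second has norm at most $\kappa_{z_j}/4$. Hence $\sigma(g'(x))\ge\kappa_{z_j}/2$. It remains to note that $\|g(x)\|\le2\|f(z_j)\|$. □

**Theorem 3.1.** *The following statements are equivalent.*

(i) $\displaystyle\int_0^1\frac{dr}{\kappa(r)}<\infty$.

(ii) *Whenever $m\ge2$, $U\subset\mathbb R^n$ is open and connected, and $f:U\to\mathbb R^m$ is $\kappa$-submersive off its zeros and not identically zero, the set $\Omega=\{f\ne0\}$ is connected and dense in $U$.*

*If (i) fails, then density fails already for $n=m=2$ and a mapping of class $C^1$ on $\Omega$.*

*Proof.* Assume (i). It suffices to prove density. Indeed, if $\Omega'$ is a component of $\Omega$, then the mapping equal to $f$ on $\Omega'$ and to zero elsewhere satisfies the same hypotheses. So $\Omega'$ is dense, and therefore equals $\Omega$.

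By Lemma 3.1, after replacing $\kappa$ with another function satisfying (i), we may assume that $f$ is smooth on $\Omega$. The first two components of $f$ again satisfy (3.1), because $\kappa$ is nondecreasing, and they do not vanish identically. Thus we may assume that $f$ takes values in $\mathbb C$. By adding variables on which $f$ does not depend, we may also assume that $n=4l+2$ with $l\ge1$. Put

$$\psi(r):=\int_0^r\frac{d\rho}{\kappa(\rho)}.$$

Then $r/\kappa(r)\le\psi(r)\to0$ as $r\to0$. Suppose, to the contrary, that $\Omega$ is not dense.

*Step 1: a hypersurface of degree one.* Since $U$ is connected, some ball in $U$ contains both a point of $\Omega$ and a point near which $f$ vanishes. After a rigid motion, we can therefore find an open ball $D\subset\mathbb R^{n-1}$ and positive numbers $h,\delta,\mu$ such that $\overline D\times[0,h]\subset U$ and

$$f=0\ \text{ on }D\times[0,\delta],\qquad|f|\ge\mu\ \text{ on }D\times[h-\delta,h].\tag{3.2}$$

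Take $Z$, $E$, and $\nu$ from Lemma 2.2, and identify $Z\times(-3,3)$ with an open subset of $D$. Then $Q:=Z\times(-3,3)\times(0,h)$ is an open subset of $U$. Let $\beta$ and $t$ be its projections onto the first two factors. Distances are still measured in $\mathbb R^n$. Fix $r_0\in(0,\mu)$ so small that

$$3\psi(r_0)<d\Big(Z\times[-1,1]\times[\delta,h-\delta],\ \mathbb R^n\setminus\big(Z\times(-2,2)\times(0,h)\big)\Big).\tag{3.3}$$

By (3.1), $\Gamma:=\{x\in Q\mid|f(x)|=r_0\}$ is a smooth hypersurface, oriented by $d|f|$. By (3.2), the function $t:\Gamma\to(-3,3)$ is proper. Choose regular values $t_-\in(-3,-2)$, $t_0\in(-1,1)$, and $t_+\in(2,3)$, and set

$$W:=\Gamma\cap\{t_-\le t\le t_+\},\qquad N:=\Gamma\cap\{t=t_0\}.$$

Then $W$ is a compact oriented $(4l+1)$-manifold, cut by $N$ as in Lemma 2.3.

The forms $d|f|$ and $dt$ are linearly independent along $N$. It follows from (3.2) that

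$$\{x\in Z\times\{t_0\}\times[0,h]\mid|f(x)|\le r_0\}$$

is a compact oriented manifold with boundary $N\sqcup(Z\times\{t_0\}\times\{0\})$, and the projection $\beta$ is defined on all of it. The orientation that it induces on $N$ agrees with that of Lemma 2.3 up to one global sign, since both are determined by $d|f|$ and $dt$. Hence

$$\deg(\beta:N\to Z)=\pm1.\tag{3.4}$$

By Sard's theorem, after multiplying $f$ by a constant of modulus one, we may assume that $1$ is a regular value of the circle-valued mapping $f/r_0$ on each of $W$, $\partial W$, and $N$. Then

$$M:=\{x\in W\mid f(x)=r_0\}\quad\text{and}\quad M_0:=M\cap N$$

are compact manifolds. All these objects remain fixed from now on, and every pullback of $E$ is again denoted by $E$.

*Step 2: arbitrarily many turns within $W$.* We claim that for each $k\in\mathbb N$ there is a continuous $\Phi:N\times[-2\pi k,2\pi k]\to W$ such that

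$$\Phi(x,0)=x,\qquad f(\Phi(x,\alpha))=e^{i\alpha}f(x).\tag{3.5}$$

Let $R_s$ and $T_\alpha$ be the local flows on $\Omega$ of the smooth vector fields $(f')^\dagger(f/|f|)$ and $(f')^\dagger(if)$. The first flow preserves $f/|f|$ and increases $|f|$ at unit rate, with speed at most $1/\kappa(|f|)$. The second satisfies $f(T_\alpha x)=e^{i\alpha}f(x)$, with speed at most $|f|/\kappa(|f|)\le\psi(|f|)$.

Choose $r\in(0,r_0)$ with $2\pi k\,\psi(r)\le\psi(r_0)$, and put

$$\Phi(x,\alpha):=R_{r_0-r}\,T_\alpha\,R_{r-r_0}\,x.$$

Thus we descend to the level $|f|=r$, turn there, and climb back. As long as it exists, each of the three arcs has length at most $\psi(r_0)$. The trajectory therefore stays in

$$\{z\mid\|z-x\|\le3\psi(r_0),\ r\le|f(z)|\le r_0\},$$

which by (3.3) is a compact subset of $\Omega\cap Q\cap\{|t|<2\}$. Hence the arcs exist for the required times, $\Phi$ is continuous, and its values lie in $W$. The identities (3.5) are clear.

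*Step 3: cyclic coverings.* For $k\in\mathbb N$, let

$$W_k:=\{(x,\zeta)\in W\times\mathbb C\mid f(x)=r_0\zeta^k\}.$$

This is a $k$-sheeted covering of $W$, and we give it the induced orientation. Let $N_k$ be the part over $N$, and let $\rho_k$ be the rank of the restriction $H^{2l}(W_k;E)\to H^{2l}(N_k;E)$. By (3.4), the mapping $N_k\to Z$ has degree $\pm k$. Lemmas 2.2 and 2.3 give

$$\rho_k\ge k\nu.\tag{3.6}$$

We next bound $\rho_k$ from above. Identify $M$ and $M_0$ with the subsets $\{\zeta=1\}$ of $W_k$ and $N_k$. On $N_k\setminus M_0$ we can write $\zeta=e^{i\alpha}$ with $\alpha\in(0,2\pi)$ depending continuously on the point. By (3.5),

$$(x,e^{i\alpha})\longmapsto\big(\Phi(x,-sk\alpha),\,e^{i(1-s)\alpha}\big),\qquad0\le s\le1,$$

is a homotopy in $W_k$ from the inclusion of $N_k\setminus M_0$ to a mapping into $M$.

Consequently, a class in $H^{2l}(W_k;E)$ that vanishes on $M$ also vanishes on $N_k\setminus M_0$. Its restriction to $N_k$ then lies in the image of

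$$H^{2l}(N_k,N_k\setminus M_0;E)\cong H^{2l-1}(M_0;E).$$

This isomorphism holds by excision, since the regular level set $M_0$ has a product neighborhood in $N_k$. The classes that vanish on $M$ form a subspace of codimension at most $\dim H^{2l}(M;E)$. Therefore

$$\rho_k\le\dim H^{2l}(M;E)+\dim H^{2l-1}(M_0;E).$$

The right-hand side is finite and independent of $k$. This contradicts (3.6) for large $k$, and (ii) is proved.

Finally, suppose that (i) fails. Then $G(t):=\int_t^1dr/\kappa(r)$ is a decreasing bijection of $(0,1)$ onto $(0,\infty)$. Let $\Theta$ be a primitive of the increasing function $1/G^{-1}$. On $(-1,1)\times(0,1)$ define

$$f(t,s):=t\,e^{i\Theta(s+G(t))}\ \text{ for }t>0,\qquad f(t,s):=0\ \text{ for }t\le0.$$

This mapping is continuous, and it is of class $C^1$ where $t>0$. There $\omega:=t\,\Theta'(s+G(t))\ge1$, and $f'$ sends the vectors $(1,1/\kappa(t))$ and $(0,1/\omega)$ to $f/|f|$ and $if/|f|$, respectively. Hence

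$$\|(f')^{-1}\|\le2+1/\kappa(t)\le c/\kappa(|f|),\qquad c:=2\kappa(1)+1.$$

Thus $x\mapsto f(cx)$ is $\kappa$-submersive off its zeros, and it vanishes on exactly half of a rectangle. □

*Remark.* Theorem 3.1 covers $\kappa(r)=cr^\gamma$ with $0\le\gamma<1$, which includes the inequality of [16]. It shows that unique continuation fails at $\gamma=1$.

We return to (GE). For the rest of this section, $X$ and $Y$ are Asplund spaces, $F$ is closed, and $a\in S=F^{-1}(b)$. The following condition expresses that (GE) contains two scalar equations.

**(H)** There exist an open neighborhood $U$ of $a$, a bounded linear surjection $P:Y\to\mathbb R^2$, and a mapping $f:U\to\mathbb R^2$ such that $F$ is lower semicontinuous with nonempty values on $U$ and

$$P(y-b)=f(x)\quad\forall x\in U,\ y\in F(x).$$

Under (H), $f$ is continuous and vanishes on $S\cap U$. The condition holds for every continuous single-valued $F$ when $\dim Y\ge2$. It also holds for a constraint system $f(x)=0$, $g(x)\in K$, with $f:X\to\mathbb R^2$ and $g$ continuous and $K$ closed; here $F(x)=\{f(x)\}\times(g(x)-K)$ and $b=0$.

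The next lemma is a local form of path lifting (cf. [2, 12]).

**Lemma 3.2.** *Assume (H), and let $\operatorname{out}F(a,b)<\tau<\infty$. Put $L:=b+\ker P$. For all sufficiently small $\varepsilon>0$ the following statements hold.*

(i) *$\operatorname{reg}F(x,y)<\tau$ whenever $x\in B(a,\varepsilon)\setminus S$ and $y\in F(x)\cap B(b,\varepsilon)$.*

(ii) *If $y\in F(x)$, $[y,y']\subset B(b,\varepsilon)\setminus L$, and $\|x-a\|+\tau\|y'-y\|<\varepsilon$, then there is $x'\in F^{-1}(y')$ with $\|x'-x\|\le\tau\|y'-y\|$.*

*Proof.* Let $\varepsilon$ be so small that $B(a,\varepsilon)\subset U$ and the supremum in (1.3) is less than $\tau$. Since $S$ is closed, (i) follows from (1.2) applied at $(x,y)$.

For (ii) we may assume that $\ell:=\tau\|y'-y\|>0$. Put $y_s:=y+s(y'-y)$, and order the closed set $\{(u,s)\in X\times[0,1]\mid y_s\in F(u)\}$ by

$$(u,s)\preceq(u',s')\iff\|u'-u\|\le\ell(s'-s).$$

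Apply the Ekeland variational principle to the function $-\ell s$ and the metric $\max\{\|u-u'\|,\ell|s-s'|\}$. It gives a maximal element $(u,s)\succeq(x,0)$. Then $u\in B(a,\varepsilon)$ and $f(u)=P(y_s-b)\ne0$, so $u\notin S$. If $s<1$, then (i) at $(u,y_s)$ produces a strictly larger element. Hence $s=1$, and we take $x'=u$. □

**Theorem 3.2.** *Under (H),*

$$\operatorname{reg}F(a,b)=\begin{cases}\operatorname{out}F(a,b)&\text{if }a\notin\operatorname{cl}(\operatorname{int}S),\\ \infty&\text{if }a\in\operatorname{cl}(\operatorname{int}S).\end{cases}$$

*Proof.* If $x\in U\cap\operatorname{int}S$, then $f$ vanishes near $x$, and so $0\in\hat D^*F(x,b)(P^*\lambda)$ for every $\lambda$. The second case therefore follows from (1.2).

In the first case we may assume, by (1.4), that $\operatorname{out}F(a,b)<\infty$. Take $\tau$ and $\varepsilon$ as in Lemma 3.2, with $B(a,\varepsilon)\cap\operatorname{int}S=\emptyset$. Let $y\in F(x)$ and $y'$ satisfy

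$$y,y'\in B(b,\varepsilon),\qquad\|x-a\|+\tau\|y'-y\|<\varepsilon,$$

and let $\eta>0$ be small.

By lower semicontinuity, $(x,y)$ is a limit of points of $\operatorname{Gr}(F)$ whose first component is not in $S$. By Lemma 3.2(i), and since $L$ is nowhere dense, those points are in turn limits of points of $\operatorname{Gr}(F)$ whose second component is not in $L$. So there is $(x_0,y_0)\in\operatorname{Gr}(F)$ with

$$y_0\in B(b,\varepsilon)\setminus L,\qquad\|x_0-x\|<\eta,\qquad\|y_0-y\|<\eta.$$

Choose recursively $y_j\in B(b,\varepsilon)\cap B(y',2^{-j}\eta)$ so that $P(y_j-b)$ and $P(y_{j-1}-b)$ are linearly independent. The segments $[y_{j-1},y_j]$ avoid $L$, and their total length is at most $\|y'-y\|+3\eta$.

For small $\eta$, Lemma 3.2(ii) applies to these segments in succession. It gives $x_j\in F^{-1}(y_j)$ with $\|x_j-x_{j-1}\|\le\tau\|y_j-y_{j-1}\|$. Since $F$ is closed, $x_j$ converges to a point of $F^{-1}(y')$. Letting $\eta\to0$, we obtain

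$$d(x,F^{-1}(y'))\le\tau\|y'-y\|.$$

As $(x,y')\to(a,b)$ we have $d(y',F(x))\to0$. So for $(x,y')$ near $(a,b)$ the estimate applies to all $y\in F(x)$ that nearly realize this distance. Thus (1.1) holds, and $\operatorname{reg}F(a,b)\le\tau$. □

We can now answer the question of section 1.

**Theorem 3.3.** *Let $X=\mathbb R^n$ and $a\in\operatorname{bd}S$. Suppose that (H) holds with $f$ locally Lipschitz on $U\setminus S$. If $\operatorname{out}_cF(a,b)<\infty$, then $S$ is nowhere dense near $a$, $F$ is metrically regular at $a$ for $b$, and*

$$\operatorname{reg}F(a,b)=\operatorname{out}F(a,b).$$

*Proof.* Take $\tau>\operatorname{out}_cF(a,b)$ and $\varepsilon>0$ such that $\|D_c^*F(x,y)^{-1}\|<\tau$ for $x\in B(a,\varepsilon)\setminus S$ and $y\in F(x)\cap B(b,\varepsilon)$. By lower semicontinuity there is an open ball $V\subset U\cap B(a,\varepsilon)$ centered at $a$ such that $F(x)$ meets $B(b,\varepsilon)$ for all $x\in V$.

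Since $P$ is surjective, $\|P^*\lambda\|\ge c\|\lambda\|$ for some $c>0$. Lemma 2.1 gives

$$\sigma(A)\ge c/\tau\quad\forall x\in V\setminus S,\ A\in\partial f(x).$$

The set $V\setminus S$ is nonempty, so $f$ is not identically zero on $V$. This set also contains every point of $V$ at which $f\neq0$. Theorem 3.1, with $\kappa\equiv c/\tau$, shows that the zero set of $f$, and hence $S$, has no interior point in $V$. The conclusion follows from Theorem 3.2 and the inequality $\operatorname{out}F(a,b)\le\operatorname{out}_cF(a,b)$. □

Where a mapping is of class $C^1$, both coderivatives reduce to the adjoint of its derivative. This gives the following form of the Lyusternik–Graves theorem, which assumes only continuity at the solutions.

**Corollary 3.1.** *Let $F:\mathbb R^n\to\mathbb R^m$, $m\ge2$, be continuous, and of class $C^1$ outside $S$. Then, for every $a\in\operatorname{bd}S$,*

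$$\operatorname{reg}F(a,b)=\limsup_{x\to a,\ x\notin S}\frac1{\sigma(F'(x))}\in[0,\infty].$$

The next example shows that the hypothesis on the Clarke coderivative need not extend to $S$, and that $S$ need not be a manifold. So Theorem 3.3 cannot be obtained by passing to the limit and applying [4, 20].

*Example 3.1.* On $\mathbb C^2$ let $F(z,w):=zw/\sqrt{|z|^2+|w|^2}$, with $F(0)=0$ and $b=0$. Then $S$ is the union of two real planes meeting at the origin. Differentiation in the variable of smaller modulus gives $\sigma(F')\ge2^{-3/2}$ outside $S$, so Corollary 3.1 applies. However, $F$ is even, and hence $0\in\partial F(0)$.

The criterion [23, Theorem 3.2] for metric subregularity tests the Clarke coderivative only at multipliers close to the residual direction. In a Euclidean space these form the set

$$J_\varepsilon(y):=\big\{y^*\ \big|\ \|y^*\|=1,\ \|y^*-y/\|y\|\|<\varepsilon\big\}.$$

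We can locate the tolerance at which this becomes a criterion for metric regularity.

**Corollary 3.2.** *Let $F:\mathbb R^n\to\mathbb R^m$, $m\ge2$, be continuous, and locally Lipschitz outside $S$. Let $a\in\operatorname{bd}S$, and let $\varepsilon,\kappa,\delta$ be positive numbers such that*

$$d\big(0,D_c^*F(x,F(x))(J_\varepsilon(F(x)-b))\big)\ge\kappa\quad\forall x\in B(a,\delta)\setminus S.\tag{3.7}$$

*If $\varepsilon\ge\sqrt2$, then $\operatorname{reg}F(a,b)\le1/\kappa$. For no $\varepsilon<\sqrt2$ does (3.7) imply metric regularity.*

*Proof.* Let $\varepsilon\ge\sqrt2$, $x\in B(a,\delta)\setminus S$, and $A\in\partial F(x)$. By Lemma 2.1, $\|A^Ty^*\|\ge\kappa$ on an open hemisphere. By symmetry and continuity, $\sigma(A)\ge\kappa$. Theorem 3.1 applied to $F-b$ gives $a\notin\operatorname{cl}(\operatorname{int}S)$, and (2.1) gives $\operatorname{out}F(a,b)\le1/\kappa$. Now apply Theorem 3.2.

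If $\varepsilon<\sqrt2$, then $F(x):=(\max\{x_1,0\},0,\dots,0)$ satisfies (3.7) with $a=0$, $b=0$, and $\kappa=1-\varepsilon^2/2$, and it is not metrically regular at $a$. □

The proof of Theorem 3.1 depends on the compactness of $M$. The following example shows that finite dimensionality of the domain is essential in Theorems 3.1 and 3.3.

*Example 3.2.* Let $X=\mathbb R\times\ell^2$, $Y=\mathbb C$, $a=0$, and $b=0$. We construct a continuous $F$, of class $C^1$ outside $S$, such that $S$ is a half-space and $\operatorname{out}_cF(a,b)\le18$.

For $u\in\ell^2$ and $j\ge1$, put

$$p_j(u):=\Big(\sum_{k\ge j}\max\{u_k+2^{-k},0\}^2\Big)^{1/2}.$$

The functions $p_j$ are continuous and decrease pointwise to $0$. Where $p_j>0$, the function $p_j$ is of class $C^1$ and $\nabla p_j$ is a unit vector with nonnegative coordinates. Moreover, $\langle\nabla p_k,\nabla p_j\rangle=p_j/p_k$ for $k\le j$.

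Let $\phi$ be the $C^1$ function with $\phi=0$ on $[0,1]$, $\phi'(s)=s-1$ on $[1,2]$, and $\phi'=1$ on $[2,\infty)$. It satisfies $0\le s\phi'(s)-\phi(s)\le2\phi'(s)$. For $t>0$ define

$$g(t,u):=\sum_{j\ge1}2^jt\,\phi(p_j(u)/t).$$

The sum is locally finite, so $g$ is of class $C^1$. With $c_j:=2^j\phi'(p_j(u)/t)$ we have

$$\nabla_ug=\sum c_j\nabla p_j,\qquad\|\nabla_ug\|\ge\max_jc_j,\qquad|\partial_tg|\le2\sum c_j.$$

For the indices with $p_j\ge2t$ we have $c_j=2^j$, so these $c_j$ sum to at most $2\|\nabla_ug\|$. For the indices with $t<p_j<2t$, the gradients have pairwise inner products at least $1/2$. Pairing $\nabla_ug$ with one of these gradients shows that the corresponding $c_j$ also sum to at most $2\|\nabla_ug\|$. All other $c_j$ vanish. Hence $|\partial_tg|\le8\|\nabla_ug\|$.

Let $\theta(t,u):=g(t,u)-g(t,-u)$. Then $\nabla_u\theta$ is the sum of the nonnegative vectors $(\nabla_ug)(t,u)$ and $(\nabla_ug)(t,-u)$, so its norm dominates the norm of each. For $0<t\le1/4$, choose $j\ge1$ with $2t\le2^{-j}<4t$. One of $p_j(u)$ and $p_j(-u)$ is at least $2^{-j}\ge2t$. It follows that

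$$|\partial_t\theta|\le16\|\nabla_u\theta\|,\qquad\|\nabla_u\theta\|\ge2^j>\frac1{4t}.\tag{3.8}$$

Define $F(t,u):=te^{i\theta(t,u)}$ for $t>0$ and $F(t,u):=0$ for $t\le0$. Then $F$ is continuous and $S=\{t\le0\}$. For $0<t\le1/4$ and $y^*=e^{i\theta}(\lambda_1+i\lambda_2)$,

$$x^*:=F'(t,u)^*y^*=(\lambda_1+\lambda_2t\,\partial_t\theta,\ \lambda_2t\,\nabla_u\theta).$$

By (3.8), $|\lambda_2|\le4\|x^*\|$ and $|\lambda_1|\le17\|x^*\|$. Thus $\operatorname{out}_cF(a,b)\le18$, whereas $\operatorname{reg}F(a,b)=\infty$ by Theorem 3.2.

Nor can the Clarke coderivative be replaced by the Fréchet coderivative in the hypothesis of Theorem 3.3.

*Example 3.3.* By [5], there exist a Lipschitz mapping $g:\mathbb R^3\to\mathbb R^2$ and $c>0$ such that $g(B(x,r))\supset B(g(x),cr)$ for all $x$ and $r>0$, and such that $g$ vanishes on a plane, say $\{x_3=0\}$. Let $F:=g$ on $\{x_3\ge0\}$ and $F:=0$ elsewhere, with $a=0$ and $b=0$. Then $F$ is Lipschitz, and $a\in\operatorname{bd}S$ because $g$ is open. By (1.2) applied to $g$, we have $\operatorname{out}F(a,b)\le1/c$. By Theorem 3.2, $\operatorname{reg}F(a,b)=\infty$.

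This cannot happen for continuous semialgebraic mappings.

**Proposition 3.1.** *Let $F:\mathbb R^n\to\mathbb R^m$, $m\ge2$, be continuous and semialgebraic. Then $\operatorname{reg}F(a,b)=\operatorname{out}F(a,b)$ for every $a\in\operatorname{bd}S$.*

*Proof.* Let $b=0$, and let $P$ be the projection onto the first two coordinates. By Theorem 3.2 we need only exclude the case in which $\operatorname{out}F(a,b)<\infty$ and $a\in\operatorname{cl}(\operatorname{int}S)$. In that case take $\varepsilon$ from Lemma 3.2, and an open ball $V\subset B(a,\varepsilon)$ centered at $a$ with $F(V)\subset B(0,\varepsilon)$. The semialgebraic set $V\cap\operatorname{bd}S$ disconnects $V$, so its dimension is at least $n-1$.

Let $\Lambda:=\{x\in V\mid F(x)\in(0,\infty)e_1\}$. By Lemma 3.2(i), $\Lambda$ has empty interior. Hence $\dim(\operatorname{cl}\Lambda\setminus\Lambda)\le n-2$ (cf. [3, section 2.8]).

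By Lemma 3.2(i) again, each $\bar x\in V\cap\operatorname{bd}S$ is a limit of points $x$ with $F_2(x)\ne0$. For such $x$, the segment from $F(x)$ to $\|F(x)\|e_1$ avoids $\ker P$, and its length tends to zero as $x\to\bar x$. Lemma 3.2(ii) shows that $\bar x\in\operatorname{cl}\Lambda$. Thus $V\cap\operatorname{bd}S\subset\operatorname{cl}\Lambda\setminus\Lambda$, a contradiction. □
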